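# The approximation threshold of linear-shaped partition problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well $n$ vectors in $d$-space can be partitioned into $p$ parts under a linear objective with nonnegative profits, when the admissible shapes form a convex set. For fixed $d$ the threshold ratio is $(d+o(1))\ln n/\ln\ln n$. It is attained in polynomial time, while improving it by any constant factor is NP-hard under an inequality presentation and can require $2^{p-o(p)}$ queries to a separation oracle. We also find the threshold for $d=n^{o(1)}$, and for $d=\lceil n^\alpha\rceil$ with rational $0<\alpha<1$ and $2/\alpha$ not an integer.

## 1. Partition problems with convex shape sets

The *linear-shaped partition problem* asks for a most profitable distribution of $n$ vectors among $p$ parts, where the profit is linear and the list of part sizes must belong to a prescribed set. Hwang, Onn and Rothblum [7] solved it by linear programming under a total unimodularity assumption, and asked whether it stays tractable for all convex shape sets. This article measures how much is lost in that generality. For nonnegative profits we obtain matching upper and lower bounds on the approximation ratio, including the leading constant. They show that the linear program of [7] is asymptotically the best efficient method, unless P = NP. We begin with the notation needed to state this.

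A *$p$-partition* of $[n]:=\{1,\dots,n\}$ is a tuple $\pi=(\pi_1,\dots,\pi_p)$ of disjoint, possibly empty, sets covering $[n]$. Its *shape* $|\pi|:=(|\pi_1|,\dots,|\pi_p|)$ lies in $\mathbb N^p_n:=\{\lambda\in\mathbb N^p:\mathbf 1^{\mathrm T}\lambda=n\}$. A shape set $\Lambda\subseteq\mathbb N_n^p$ is *convex* if $\Lambda=\mathbb N^p_n\cap\operatorname{conv}(\Lambda)$. An attribute matrix $A\in\mathbb Q^{d\times n}$ and a linear functional $C\in\mathbb Q^{d\times p}$ determine the *profit matrix* $W:=A^{\mathrm T}C$, which may be any $n\times p$ matrix of rank at most $d$. The *value* of $\pi$ is $\sum_k\sum_{j\in\pi_k}W_{j,k}$.

**Nonnegative linear-shaped partition problem** Given $A$ and $C$ with $A^{\mathrm T}C\ge0$, and a nonempty convex shape set $\Lambda\subseteq\mathbb N^p_n$, find a partition of maximum value among those with $|\pi|\in\Lambda$.

The two questions of [7] concern two presentations of $\operatorname{conv}(\Lambda)$: an explicit system of inequalities, and a separation oracle. An algorithm has *ratio* $g$ if it returns an admissible partition whose value is at least $1/g$ times the optimum. A randomized algorithm must do so with probability at least $1/2$. A sign condition is needed for ratios to be meaningful; see the remarks after Theorem 1.

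NP-hardness of the exact problem is implicit in the work of Burkard, Rudolf and Woeginger [3]. Their axial assignment problem with decomposable costs is, after a change of sign and a shift, the case where $d=1$ and $\Lambda$ is the set of permutation matrices. The shift, however, does not preserve approximation ratios. For $d=1$ and nonnegative data, the best value of a shape is an ordered norm. Such norms have been studied mainly under minimization, where they are convex [4].

The closest oracle results are the following. Lee, Onn and Weismantel [9] proved a lower bound of $2^{\sqrt p/4}$ linear optimization queries for approximating a nonlinear two-criteria objective over an independence system on $p$ elements. Basu and Oertel [2] showed that cutting plane methods need about $2^p$ queries to minimize an oracle-presented convex function over the integer points of a $p$-dimensional box. In our setting the objective is explicit and linear, and the oracle describes an integral polytope.

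Given a function $d=d(n)$, call $g(n)$ the *threshold* of the problem if, for each fixed $0<\delta<1$ and for sufficiently large $n$:

- ratio $(1+\delta)g(n)$ is attained in deterministic polynomial time under both presentations;
- ratio $(1-\delta)g(n)$ is NP-hard to attain under the inequality presentation;
- ratio $(1-\delta)g(n)$ requires $2^{p-o(p)}$ separation queries when $p=\lfloor n/3\rfloor$, even with randomization and unlimited computation.

Theorem 1 gives upper and lower bounds for all $d\le n^{1-\varepsilon}$. It has the following consequence.

**Corollary 1.** *The nonnegative linear-shaped partition problem over convex shape sets has the following thresholds.*

1. *If $d=n^{o(1)}$ is computable in time polynomial in $n$, the threshold is*
$$\frac{d\,\ln n}{\ln(\sqrt d\,\ln n)}.$$
*In particular, it is $d\ln n/\ln\ln n$ for every fixed $d\ge1$.*
2. *If $d=\lceil n^\alpha\rceil$, where $0<\alpha<1$ is rational and $2/\alpha$ is not an integer, the threshold is $(\lceil 2/\alpha\rceil-2)\,d$.*

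Thus even a single attribute rules out every constant ratio. For polynomially many attributes the threshold is a staircase: it is $d$ for $2/3<\alpha<1$, $2d$ for $1/2<\alpha<2/3$, $3d$ for $2/5<\alpha<1/2$, and so on. The change in query complexity at the threshold is abrupt. The method of [2] finds an exact optimum with $O(2^pp\log n)$ queries, so beating the threshold takes, on the exponential scale, as many queries as exact solution.

Our results leave two questions open.

- What is the threshold for $d=\lceil n^\alpha\rceil$ when $2/\alpha$ is an integer?
- What is the threshold for fixed $d$ when the system describing $\operatorname{conv}(\Lambda)$ is totally unimodular? Example 1 shows that the linear program keeps its full gap there, but our hardness proof uses other systems.

## 2. The gap of the linear relaxation

Throughout, $\varepsilon\in(0,1/2]$ is a fixed rational number, $1\le d\le n^{1-\varepsilon}$, and $n$ is sufficiently large in terms of $\varepsilon$ alone. All $o(1)$ terms tend to zero as $n\to\infty$, uniformly in $d$. Put
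$$s:=\sqrt d\,\ln n,\qquad \tau:=\frac{\ln(n/d)}{\ln s},\qquad \Gamma:=d\lceil\tau\rceil,\qquad \Gamma^{\pm}:=(1\pm\varepsilon)\,d\,\lceil(1\pm\varepsilon)\tau\rceil .$$
Since $s\ge\ln n$ and $\ln(n/d)\ge\varepsilon\ln n$, we have
$$\lceil\tau\rceil\le\ln n,\qquad \sqrt d\,\tau\ge\frac{\varepsilon s}{\ln s}\longrightarrow\infty. \tag{1}$$

The linear program of [7] maximizes $\langle W,X\rangle$ over
$$T^\Lambda:=\{X\in\mathbb R^{n\times p}:X\ge0,\ X\mathbf 1=\mathbf 1,\ X^{\mathrm T}\mathbf 1\in\operatorname{conv}(\Lambda)\}.$$
For a real vector $\mu\ge0$ with $\mathbf 1^{\mathrm T}\mu=n$, let
$$f(\mu):=\max\{\langle W,X\rangle:X\ge0,\ X\mathbf 1=\mathbf 1,\ X^{\mathrm T}\mathbf 1=\mu\}.$$
Transportation polytopes with integer margins are integral [11], so $f(\lambda)$ is the best value of a partition of shape $\lambda$. The optimum of the partition problem is therefore the maximum of $f$ over $\Lambda$, and that of the linear program is its maximum over $\operatorname{conv}(\Lambda)$.

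Because $W\ge0$, the equations defining $f$ can be relaxed to $X\mathbf 1\le\mathbf 1$ and $X^{\mathrm T}\mathbf 1\le\mu$ without changing the maximum. Duality then gives
$$f(\mu)=\min\{\mathbf 1^{\mathrm T}u+\mu^{\mathrm T}v:\ u,v\ge0,\ u_j+v_k\ge W_{j,k}\text{ for all }j,k\}. \tag{2}$$

The dimension $d$ enters the upper bound through the next lemma. Its proof combines the classical Schur test with the familiar comparison of trace, rank and Frobenius norm (cf. [1]).

**Lemma 1.** *Let $M$ and $B$ be nonnegative $N\times N$ matrices, and let $\eta\ge0$. Suppose that $M$ has rank at most $d$, every column of $B$ has sum at most $1$, and $M_{i,j}\le B_{i,j}+\eta$ for all $i,j$. Then for every $\gamma>0$,*
$$\operatorname{tr}M\le\sqrt{1+\gamma}\,\bigl(d+N\eta\sqrt{d/\gamma}\bigr).$$

**Proof.** Replacing $B$ by the entrywise minimum of $B$ and $M$, we may assume that $E:=M-B$ has entries in $[0,\eta]$. Define
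$$h:=\gamma\sum_{r\ge0}(1+\gamma)^{-r-1}B^r\mathbf 1 .$$
The series converges because $\mathbf 1^{\mathrm T}B^r\mathbf 1\le N$, and
$$\mathbf 1^{\mathrm T}h\le N,\qquad h\ge\frac{\gamma}{1+\gamma}\mathbf 1,\qquad Bh=(1+\gamma)h-\gamma\mathbf 1\le(1+\gamma)h .$$
Let a tilde denote the similarity transformation that multiplies entry $(i,j)$ by $\sqrt{h_j/h_i}$. For every vector $x$, the Cauchy–Schwarz inequality gives
$$\|\tilde Bx\|_2^2\le\sum_i\frac1{h_i}\Bigl(\sum_jB_{i,j}h_j\Bigr)\Bigl(\sum_jB_{i,j}x_j^2\Bigr)\le(1+\gamma)\|x\|_2^2 .$$
Also,
$$\|\tilde E\|_F^2\le\eta^2\Bigl(\sum_i\frac1{h_i}\Bigr)\Bigl(\sum_jh_j\Bigr)\le\eta^2N^2\,\frac{1+\gamma}{\gamma}.$$
Let $\Pi$ be the orthogonal projection onto the column space of $\tilde M$. It has rank at most $d$, so
$$\operatorname{tr}M=\operatorname{tr}(\Pi\tilde M)=\operatorname{tr}(\Pi\tilde B)+\operatorname{tr}(\Pi\tilde E)\le d\sqrt{1+\gamma}+\sqrt d\,\|\tilde E\|_F .$$
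The lemma follows. □

**Proposition 1.** *Let $W\ge0$ have rank at most $d$, and let $\mu$ be a convex combination of shapes $\lambda^1,\dots,\lambda^m\in\mathbb N^p_n$. Then $f(\mu)\le\Gamma^+\max_if(\lambda^i)$.*

**Proof.** By scaling, it suffices to show that $f(\mu)\le\Gamma^+$ whenever $f(\lambda^i)\le1$ for all $i$. Write $\mu=\sum_iy_i\lambda^i$. Let $X$ attain $f(\mu)$, and let $(u^i,v^i)$ attain the minimum in (2) for $\lambda^i$. Put $\gamma:=\varepsilon/5$ and $\theta:=\gamma\Gamma$.

For each $j\in[n]$, choose a random pair $(i(j),k(j))$, giving each pair $(i,k)$ with $\mu_k>0$ the probability $X_{j,k}\,y_i\lambda^i_k/\mu_k$. Set
$$w_j:=W_{j,k(j)},\qquad c_j:=v^{i(j)}_{k(j)}.$$
The expectation of $\sum_jw_j$ is $f(\mu)$. That of $\sum_jc_j$ is $\sum_iy_i(\lambda^i)^{\mathrm T}v^i\le1$. Hence we can fix an outcome of positive probability with
$$\sum_j(w_j-\theta c_j)\ge f(\mu)-\theta .$$
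In this outcome $\lambda^{i(j)}_{k(j)}\ge1$ for every $j$, and so $w_j\le u^{i(j)}_j+c_j\le1$. Let $J$ consist of the elements $j$ with $w_j\ge\theta c_j$ and $w_j>\theta/n$. Then
$$f(\mu)\le2\theta+\sum_{j\in J}w_j. \tag{3}$$

Let $R:=\gamma^{3/2}\theta/\sqrt d$. By (1), $\ln R\ge(1-o(1))\ln s$. Since $\theta\ge\gamma d$, we also have $\ln(n/\theta)\le(1+o(1))\ln(n/d)$. Consequently $(\theta/n,1]$ is covered by at most $\lceil(1+\varepsilon)\tau\rceil$ intervals of the form $(\omega/R,\omega]$.

Fix one such interval, and let $I$ be the set of $j\in J$ for which $w_j$ lies in it. Put $S:=\sum_{j\in I}w_j$, so that $|I|\le SR/\omega$. For $j',j\in I$ define
$$M_{j',j}:=W_{j',k(j)},\qquad B_{j',j}:=u^{i(j)}_{j'} .$$
These matrices satisfy the hypotheses of Lemma 1 with $\eta=\omega/\theta$, because $c_j\le w_j/\theta\le\omega/\theta$. Moreover, $\operatorname{tr}M=S$ and $|I|\eta\le S\gamma^{3/2}/\sqrt d$. Thus
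$$S\le\sqrt{1+\gamma}\,(d+\gamma S).$$
As $\gamma\le1/10$, this implies $S\le(1+3\gamma)d$. Summing over the intervals and using (3), we obtain
$$f(\mu)\le2\gamma d\lceil\tau\rceil+(1+3\gamma)\,d\,\lceil(1+\varepsilon)\tau\rceil\le\Gamma^+ .\qquad\square$$

We next construct profits that match this bound. There are about $\Gamma$ parts, all of which can earn one unit simultaneously. Yet no part earns much more than one unit, even if its size is multiplied by the number of parts.

**Lemma 2.** *In time polynomial in $n$ one can construct an even integer $K$ with $2\le K\le\Gamma$, positive integers $m_1,\dots,m_K$ with $Km_k\le n^{1-\varepsilon^3/5}$, and a nonnegative rational $n\times K$ matrix $W$ of rank at most $d$, such that:*

1. *there are disjoint sets $S_1,\dots,S_K\subseteq[n]$ with $|S_k|=m_k$ and $\sum_{j\in S_k}W_{j,k}=1$;*
2. *any $Km_k$ entries of column $k$ of $W$ have sum less than $K/\Gamma^-$.*

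**Proof.** Put $\gamma:=\varepsilon/6$ and $\ell:=1+\lceil3/\gamma\rceil$. We first find an integer $D$ and a $D\times D$ matrix $G$ with
$$D\ge(1-\gamma)d,\qquad D+\ell\operatorname{rank}(G-I)\le d,\qquad 0\le G_{i,k}\le\min\{1,\kappa/\sqrt d\}, \tag{4}$$
where $\kappa$ depends only on $\varepsilon$.

If $d$ is at most a suitable constant $d_0(\varepsilon)$, take $D=d$ and $G=I$. Otherwise take $D=\lceil(1-\gamma)d\rceil$ and, by Bertrand's postulate, a prime $q$ with
$$\frac{\gamma d}{8\ell}\le q^2\le\frac{\gamma d}{2\ell}.$$
For large $d_0$ we have $q^3\ge D$ and $D+\ell(q^2+1)\le d$. As in the designs of Nisan and Wigderson [10], choose $D$ distinct polynomials of degree at most two over $\mathbb F_q$. Let $\chi_1,\dots,\chi_D\in\{0,1\}^{q^2}$ be the incidence vectors of their graphs. Then $\chi_i^{\mathrm T}\chi_i=q$, and $0\le\chi_i^{\mathrm T}\chi_k\le2$ for $i\ne k$. The matrix with entries
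$$G_{i,k}:=I_{i,k}+\frac{2-\chi_i^{\mathrm T}\chi_k}{q}$$
therefore has all entries in $[0,2/q]$, and $G-I$ has rank at most $q^2+1$. This establishes (4).

Next choose integers $a,b,L$ with
$$s^{1+\gamma}\le a\le2s^{1+\gamma},\qquad s^\gamma\le b\le2s^\gamma,\qquad \lceil(1-\varepsilon)\tau\rceil\le L\le\lceil(1-\varepsilon/2)\tau\rceil .$$
Rough approximations of $s$ and $\tau$ suffice to compute them. We have $ab\le s^{1+\varepsilon/2}$ and $s^\tau=n/d$. Together with (1), this gives
$$DL(ab)^{L-1}\le d\ln n\,(n/d)^{1-\varepsilon^2/4}\le n^{1-\varepsilon^3/4}\ln n\le n^{1-\varepsilon^3/5}. \tag{5}$$

For *levels* $r,t\in\{0,\dots,L-1\}$, let $H^{r,t}:=G$ if $r\equiv t+1\pmod\ell$, and let $H^{r,t}:=I$ otherwise. The block matrix $(H^{r,t})$ arises from the matrix with all blocks equal to $I$ by adding, for each residue of $t$ modulo $\ell$, a matrix of rank at most $\operatorname{rank}(G-I)$. By (4), its rank is at most $d$.

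For each level $r$ and each $i\in[D]$, create $(ab)^r$ elements of *type* $(r,i)$. By (5) there are at most $n$ of them, and the remaining elements of $[n]$ receive zero rows. For each level $t$ and each $k\in[D]$, create a column $(t,k)$ with $m_{(t,k)}:=(ab)^t$. The entry of an element of type $(r,i)$ in this column is
$$a^{-r}b^{-t}H^{r,t}_{i,k}.$$
If $DL$ is odd, discard one column. Let $W$ be the resulting matrix and $K$ its number of columns. Scaling and repeating rows or columns does not increase rank, so $W$ has rank at most $d$. Also $K\le dL\le\Gamma$, and (5) gives the bound on the sizes. Since $H^{t,t}=I$, part 1 holds with $S_{(t,k)}$ the set of elements of type $(t,k)$.

To prove part 2, fix a column $(t,k)$. All its entries on level $r\le t$ together have sum $b^{r-t}\sum_iH^{r,t}_{i,k}$. The inner sum is $1$ unless $r\equiv t+1\pmod\ell$. In that case it is at most $D$, and $t-r\ge\ell-1$. As $D\le s^2$ and $b^{\ell-1}\ge s^3$, the levels $r\le t$ contribute at most
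$$\frac{1+Db^{1-\ell}}{1-1/b}=1+o(1).$$
An entry on level $t+1$ is at most $(ab)^{-t}\kappa/(a\sqrt d)$, and an entry on a higher level is at most $(ab)^{-t}/a^2$. Since $K\le d\ln n$, any $K(ab)^t$ such entries contribute at most
$$d\ln n\left(\frac{\kappa}{a\sqrt d}+\frac1{a^2}\right)\le\kappa s^{-\gamma}+s^{-2\gamma}=o(1).$$
The sum in part 2 is thus at most $1+o(1)$. On the other hand, $dL\to\infty$ by (1), so
$$\frac K{\Gamma^-}\ge\frac{(1-\gamma)dL-1}{(1-\varepsilon)dL}=\frac{1-\gamma}{1-\varepsilon}-o(1).$$
Since $\gamma<\varepsilon$, part 2 follows. □

Gaussian elimination factors $W$ as $A^{\mathrm T}C$, with $A$ and $C$ having $d$ rows. Repeating columns of $W$ or appending zero columns preserves the existence of such a factorization, so from now on we specify only $W$.

Example 1 of [7] shows that the linear program can be inexact for $\Lambda=\mathbb N^p_n\cap\{\lambda:U\lambda\le u\}$ even when $[\mathbf 1\ U^{\mathrm T}]^{\mathrm T}$ is totally unimodular. For $d=n^{o(1)}$, such systems in fact have asymptotically the largest gap allowed by Proposition 1.

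**Example 1.** Let $d\le n^{\varepsilon^3/6}$ and take the data of Lemma 2, so that $\sum_kKm_k\le n$. For each $k$, form a run of $2Km_k-1$ consecutive parts, and require the sizes of any two neighbouring parts in the run to sum to $1$. The $Km_k$ parts in odd positions receive column $k$ of $W$, and the others receive zero columns. Add a last part with a zero column and prescribed size $n-1-\sum_k(Km_k-1)$.

Up to sign, every constraint row, including $\mathbf 1^{\mathrm T}$, is a $\{0,1\}$-vector with consecutive ones. The system is therefore totally unimodular [11], and with $\lambda\ge0$ it describes $\operatorname{conv}(\Lambda)$.

If $y_k$ is the common size of the odd parts of run $k$, the system reduces to $y\ge0$ and $\sum_ky_k=1$. In an integer solution $y$ is a unit vector, so every admissible partition has value less than $K/\Gamma^-$. At $y=\mathbf 1/K$, the copies of column $k$ have total size $m_k$, so $f\ge K$. The optimum over $T^\Lambda$ thus exceeds the true optimum by a factor greater than $\Gamma^-$.

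## 3. Optimization over convex shape sets

We now turn the gap into a lower bound for all algorithms. Call a polytope $Q\subseteq[0,1]^N$ *half-integral* if its vertices lie in $\{0,\frac12,1\}^N$. The next lemma embeds any such $Q$ as a slice of an integral polytope of shapes, in such a way that only shapes in that slice are valuable.

Take the data of Lemma 2, and let $N\ge1$ satisfy $p:=2K+N\le n/3$. Append $p-K$ zero columns to $W$. For $y\in\mathbb R^K$, put $\sigma(y):=2(y_1+\dots+y_{K/2})$. Define an injective affine map $\varphi:\mathbb R^K\times\mathbb R^N\to\mathbb R^p$ by
$$\varphi(y,x):=\bigl((Km_ky_k)_{k\le K},\ (1+y_k-y_K)_{k<K},\ x,\ \ast\bigr),$$
where the last coordinate makes the coordinate sum equal to $n$. Finally, let
$$Z_Q:=\{\varphi(y,x):\ y\ge0,\ \mathbf 1^{\mathrm T}y=1,\ x\in\sigma(y)Q\},\qquad \Lambda_Q:=Z_Q\cap\mathbb Z^p .$$

**Lemma 3.** *Let $Q\subseteq[0,1]^N$ be a nonempty half-integral polytope. Then $\Lambda_Q$ is a nonempty convex shape set with $\operatorname{conv}(\Lambda_Q)=Z_Q$. An inequality system for $Z_Q$ can be computed in polynomial time from one for $Q$. For each integer point $z$ of $Q$, the shape $\varphi(\mathbf 1/K,z)$ lies in $\Lambda_Q$ and has $f\ge K$. Every other shape in $\Lambda_Q$ has $f<K/\Gamma^-$.*

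**Proof.** If $Q=\{x:Fx\le g\}$, then for $\sigma(y)\ge0$ the condition $x\in\sigma(y)Q$ is equivalent to $Fx\le\sigma(y)g$. This includes the case $\sigma(y)=0$, since $Q$ is nonempty and bounded. Both $y$ and $x$ are linear functions of $\varphi(y,x)$. Hence $Z_Q$ is a polytope with an explicit inequality description.

The first $K$ coordinates of a point of $Z_Q$ are nonnegative and sum to at most $n/3$. The next $K-1+N$ coordinates lie in $[0,2]$ and sum to at most $2n/3$. So the last coordinate is nonnegative as well, and $\Lambda_Q\subseteq\mathbb N^p_n$.

Let $e_1,\dots,e_K$ be the unit vectors of $\mathbb R^K$. For $\xi\in Q$,
$$(y,\sigma(y)\xi)=\sum_ky_k\,(e_k,\sigma(e_k)\xi).$$
Thus $Z_Q$ is the convex hull of the points $\varphi(e_k,\sigma(e_k)\xi)$ with $\xi$ a vertex of $Q$. These points are integral, because $\sigma(e_k)\in\{0,2\}$. This proves that $\operatorname{conv}(\Lambda_Q)=Z_Q$ and that $\Lambda_Q$ is nonempty and convex.

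Now suppose $\varphi(y,x)\in\Lambda_Q$. All differences between coordinates of $y$ are then integers, so either $y=e_k$ for some $k$ or $y=\mathbf 1/K$.

In the first case, part $k$ has size $Km_k$ and is the only nonempty part among the first $K$. Part 2 of Lemma 2 gives $f<K/\Gamma^-$. In the second case $\sigma(y)=1$, so $x$ is an integer point of $Q$.

Conversely, each integer point $z$ of $Q$ gives a shape $\varphi(\mathbf 1/K,z)\in\Lambda_Q$ whose first $K$ coordinates are $m_1,\dots,m_K$. Part 1 of Lemma 2 gives $f\ge K$ for this shape. □

Proposition 1 and Lemma 3 lead to the main result.

**Theorem 1.** *For every rational $\varepsilon\in(0,1/2]$ there is an $n_0$ such that the following hold for the nonnegative linear-shaped partition problem over convex shape sets, with $n\ge n_0$ and $1\le d\le n^{1-\varepsilon}$.*

1. *Ratio $\Gamma^+$ is attained in deterministic polynomial time, given an inequality system or a separation oracle for $\operatorname{conv}(\Lambda)$.*
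2. *For every function $d=d(n)$ in this range that is computable in time polynomial in $n$, attaining ratio $\Gamma^-$ is NP-hard, given an inequality system for $\operatorname{conv}(\Lambda)$.*
3. *For every $p$ with $2\Gamma<p\le n/3$, every deterministic or randomized algorithm that attains ratio $\Gamma^-$ from a separation oracle makes at least $2^{p-2\Gamma-1}-1$ queries in the worst case.*

**Proof.** *Part 1.* We use two facts from [6, Chapter 6] about a rational polytope that has a separation oracle and a known polynomial bound on the encoding length of each defining inequality. A linear function can be maximized over it in oracle-polynomial time. Also, any given rational point in it can be written as a convex combination of affinely independent vertices in oracle-polynomial time.

The vertices of $\operatorname{conv}(\Lambda)$ lie in $\{0,\dots,n\}^p$, so these facts apply to both $\operatorname{conv}(\Lambda)$ and $T^\Lambda$. Find an optimal $X\in T^\Lambda$, and write $\mu:=X^{\mathrm T}\mathbf 1$ as a convex combination of at most $p$ vertices $\lambda^i$ of $\operatorname{conv}(\Lambda)$. Solve the transportation problem for each $\lambda^i$, as in [7, Corollary 1], and return the best partition found. By Proposition 1 its value is at least $f(\mu)/\Gamma^+$, and $f(\mu)$ is at least the optimum.

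*Part 2.* We reduce from three-dimensional matching, which is NP-complete [8]. An instance has three disjoint ground sets and $\nu$ triples, each containing one point of each set. The question is whether some of the triples cover every point exactly once.

Let $Q_1\subseteq[0,1]^\nu$ be defined by the covering equations for the first two ground sets, and $Q_2\subseteq[0,1]^\nu$ by those for the third. Both systems are totally unimodular, so both polytopes are integral. Put $N:=2\nu$ and
$$Q:=\{(x,z)\in\mathbb R^{N}:\ x\in Q_1,\ 2z-x\in Q_2\}.$$
This polytope is the image of $Q_1\times Q_2$ under $(x,x')\mapsto(x,(x+x')/2)$, so it is half-integral. If $(x,z)\in Q$ is integral, then $x$ and $2z-x$ are $\{0,1\}$-vectors congruent modulo $2$. They are then equal, and $x$ is a solution of the matching instance. Conversely, a solution $x$ gives the integer point $(x,x)\in Q$.

If $Q$ is empty, which linear programming detects, answer no. Otherwise let $n:=\max\{n_0,6N\}$ and $d:=d(n)$. For large $n_0$ we have $2K\le n/6$, so $2K+N\le n/3$. Construct $W$ and the system for $Z_Q$. By Lemma 3, an algorithm with ratio $\Gamma^-$ returns a partition with a shape of the form $\varphi(\mathbf 1/K,\cdot)$ if and only if $Q$ has an integer point.

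*Part 3.* Put $N:=p-2K\ge1$. For $z\in\{0,1\}^N$, cut off every corner of the cube except $z$ (cf. [5]):
$$Q_z:=\{x\in[0,1]^N:\ \|x-z'\|_1\ge\tfrac12\text{ for all }z'\in\{0,1\}^N\setminus\{z\}\}.$$
These cuts are linear on the cube, and $z$ is the only integer point of $Q_z$.

To see that $Q_z$ is half-integral, consider a vertex $x$. If no cut is tight at $x$, then $x$ is a vertex of the cube. If exactly one is tight, then $N-1$ coordinates of $x$ are in $\{0,1\}$ and the remaining one equals $\frac12$. If the cuts of two corners are tight, the triangle inequality shows that these corners are adjacent and that $x$ is their midpoint.

By Lemma 3, an algorithm with ratio $\Gamma^-$ on $\Lambda_{Q_z}$ must therefore return the shape $\varphi(\mathbf 1/K,z)$. The matrix $W$ does not depend on $z$.

The polytope $Z_{Q_z}$ is described by a fixed system for $Z_{[0,1]^N}$, together with the inequalities
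$$\sum_{i:\,z'_i=0}x_i+\sum_{i:\,z'_i=1}(\sigma(y)-x_i)\ \ge\ \tfrac12\sigma(y) \tag{6}$$
for all $z'\ne z$. On $Z_{[0,1]^N}$ the left side of (6) equals $\|x-\sigma(y)z'\|_1$. By the triangle inequality, each point of $Z_{[0,1]^N}$ violates (6) for at most one $z'\in\{0,1\}^N$.

Let $O_z$ be the following separation oracle for $Z_{Q_z}$. It returns the first violated inequality of the fixed system, if there is one. Otherwise it returns the violated inequality (6) with $z'\ne z$, if there is one. Otherwise it reports membership. Let $O$ be the same procedure with no corner exempted. On any query, $O_z$ and $O$ give different answers for at most one $z$.

Suppose an algorithm makes at most $q$ queries, and fix its random choices. Follow its run against $O$ for as long as it makes at most $q$ queries. Mark each $z$ for which $O_z$ would answer one of these queries differently. If the run returns a shape $\varphi(\mathbf 1/K,z)$, mark that $z$ too. At most $q+1$ corners are marked.

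For every unmarked $z$, the run against $O_z$ is identical to this run, and so it fails. The success probability for uniformly random $z$ is therefore at most $(q+1)/2^N$. Hence $q\ge2^{N-1}-1\ge2^{p-2\Gamma-1}-1$. □

Two remarks show that the statement cannot be strengthened much. First, some sign condition is necessary for part 1. Take $d=1$ in the reduction of part 2, and subtract $K/(2n)$ from every profit. The rank becomes at most $2$ and every value decreases by $K/2$. Since $\Gamma^->2$ for large $n$, it is NP-hard to decide whether the resulting optimum is positive.

Second, the base $2$ in part 3 is optimal, by the centerpoint method of Basu and Oertel. For every finite nonempty $S\subseteq\mathbb Z^p$ there is a $\lambda\in\mathbb Z^p$ such that each closed half-space containing $\lambda$ contains at least $2^{-p}|S|$ points of $S$ [2, Section 3.1]. Start with $S=\mathbb N_n^p$ and query such a point $\lambda$. If $\lambda\notin\Lambda$, the answer gives a closed half-space that contains $\lambda$ and misses $\Lambda$. If $\lambda\in\Lambda$, record it and take an optimal $(u,v)$ in (2); then no shape $\lambda'$ with $v^{\mathrm T}\lambda'\le v^{\mathrm T}\lambda$ is better than $\lambda$. In either case, delete the excluded points from $S$ and repeat. After $O(2^pp\log n)$ queries $S$ is empty, and the best recorded shape is optimal.

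It remains to derive the thresholds announced in Section 1.

**Proof of Corollary 1.** In part 1 we have $\ln(n/d)\sim\ln n$ and $\ln s=o(\ln n)$, so $\tau\sim\ln n/\ln s\to\infty$. Hence $\Gamma^\pm\sim(1\pm\varepsilon)^2\,d\ln n/\ln s$.

In part 2, $\tau$ tends to $2/\alpha-2$, which is positive and not an integer. For all sufficiently small $\varepsilon$ and all large $n$, we then have $d\le n^{1-\varepsilon}$ and $\Gamma^\pm=(1\pm\varepsilon)(\lceil2/\alpha\rceil-2)\,d$.

In both parts $\Gamma\le d\ln n=o(n)$, so for $p=\lfloor n/3\rfloor$ the query bound is $2^{p-o(p)}$. Apply Theorem 1 with $\varepsilon$ sufficiently small in terms of $\delta$ and, in part 2, of $\alpha$. □
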